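# How Useful Is Quantilization When the World Remembers?

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantilizer limits the harm that a misspecified reward can cause in one decision. When it is used repeatedly, its guarantee decays exponentially, unless harms are assumed to add up separately. This work determines the best strategy when harms are generated by an unknown hidden machine with $m$ states. The agent repeats a finite one-shot or episodic task, the demonstration distribution is known and independent across rounds, and the hidden state affects only the harm.

For stationary machines and long-run average performance, the maximin problem is solved exactly. The agent should toss a fresh coin in every round to choose between imitation and quantilization. A quantilizer that omits any demonstrated outcome has unbounded worst-case loss as soon as $m=2$.

For machines that can also read a clock, suppose that there are $T$ rounds, that the harm is a catastrophe costing $T^\beta$ with $\beta>1$, and that the demonstrator has bounded expected loss and does not already maximize the proxy. With $m=\lceil T^\alpha\rceil$ states, the best guaranteed gain over imitation is $\Theta((T^2\log T/m)^{1/3})$ for $0<\alpha<1/2$, and $\Theta(\sqrt{T\log T})$ for $\alpha>1/2$. The same kind of coin-tossing strategy attains these rates. Both optimality results hold among all history-dependent strategies.

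## 1 Introduction

An AI system is rarely deployed for a single decision. It repeats its task many times, and the consequences that its designer forgot to specify can build up between repetitions:

- A factory controller skips a routine that lowers throughput. Nothing happens in any one shift, but a machine wears out.
- A recommender shows only items that a human editor also shows. Their changed frequency gradually erodes the user's trust.
- A trading system makes individually ordinary trades that together create a dangerous position on a settlement date.

Quantilization (Taylor, 2016) samples from the top $q$-fraction of demonstrations, ranked by a proxy reward. If the unspecified loss is nonnegative and averages at most $k$ under the demonstrations, then it averages at most $k/q$ under the quantilizer. Carey (2019) formulated the underlying maximin question as the *robust reward problem*, and identified when quantilization, imitation or optimization is the best answer.

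Repetition is a basic obstacle to this theory, as Taylor pointed out. If the loss may be any function of $T$ rounds, then quantilizing each round only gives the bound $k/q^T$. Quantilizing the whole sequence restores $k/q$, but gains only $O(\sqrt{T\log(1/q)})$ in total, so the benefit per round vanishes. One can instead assume that losses add up over rounds or over observed states. That assumption excludes all three examples, because each has a variable that the agent affects and does not see.

This paper asks how much optimization is safe when that variable has $m$ possible values and is otherwise unknown. Let $D$ be the demonstration distribution and $Q_q$ the quantilizer. A *leaky quantilizer* plays $\lambda D+(1-\lambda)Q_q$ independently in every round. Against stationary hidden dynamics, the best long-run guarantee of any strategy is exactly

$$
V_m=\max_{\lambda\in[0,1],\ q\in(0,1]}\left\{\lambda\,\mathbb E_DU+(1-\lambda)\,\mathbb E_{Q_q}U-k\,\frac{\big(\lambda+(1-\lambda)/q\big)^m}{\lambda^{m-1}}\right\},\tag{1}
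$$

where $U$ is the proxy reward. Taylor's bound is the case $m=1$, $\lambda=0$. Against time-varying hidden dynamics, a cube-root law replaces this formula. Leaky quantilization then remains optimal up to constants for $m=\lceil T^\alpha\rceil$, for any fixed positive $\alpha\ne1/2$.

The main difficulty is optimality. An agent could optimize in bursts, pause to let the world recover, or correlate its choices so as to fool small machines. The proofs construct hidden worlds that defeat all such plans.

Section 2 states the results, Section 3 works through two examples, Section 4 discusses earlier work, and Section 5 concludes. Proofs are in Appendix A.

## 2 Repeated Quantilization and its Theoretical Analysis

### 2.1 Setting and goal

**Definition 1** (Repeated task). *A repeated task consists of:*

> $\mathcal A$, a finite set of outcomes of one round;
>
> $U:\mathcal A\to[0,1]$, the explicit reward;
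>
> $D\in\Delta\mathcal A$, the demonstration distribution, which has full support;
>
> $\mathcal P\ni D$, the outcome distributions that the agent can realize, assumed to be the intersection of the simplex $\Delta\mathcal A$ with an affine space.

*A strategy $S$ draws each outcome $a_t$ from a member of $\mathcal P$ that may depend on all earlier outcomes. Imitation draws every $a_t$ independently from $D$.*

If outcomes are actions, then $\mathcal P=\Delta\mathcal A$. The definition also covers finite episodic tasks with random transitions, when the agent has the same observations and actions as the demonstrator. There $\mathcal A$ is the set of trajectories that the demonstrator can produce. A distribution on $\mathcal A$ comes from a policy exactly when it respects the observation probabilities, and these are linear constraints.

**Definition 2** (Leaky quantilizer). *For $q\in(0,1]$, let $Q_q$ maximize $\mathbb E_PU$ over $P\in\mathcal P$ with $P\le D/q$. For $\lambda\in[0,1]$, the $(\lambda,q)$-leaky quantilizer draws every outcome independently from $\lambda D+(1-\lambda)Q_q$.*

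When $\mathcal P=\Delta\mathcal A$, the distribution $Q_q$ is the usual quantilizer.

The implicit reward is generated by a *world* with a hidden state $i_t\in[m]=\{1,\dots,m\}$, starting at $i_1=1$. The state responds to the outcomes and does not influence them. The agent knows $m$, but observes neither the state nor the implicit reward. Following Carey (2019), the only other information is that the demonstrations are *$k$-adequate*: imitation loses at most $k$, where $k>0$. The *guarantee* of a strategy is the infimum of its performance over all $k$-adequate worlds. The goal is to maximize the guarantee.

### 2.2 Stationary worlds

**Definition 3** (Stationary world). *A stationary world has a transition kernel $K(i_{t+1}\mid i_t,a_t)$ and a loss $\ell:[m]\times\mathcal A\to[0,\infty)$. For $\gamma\in(0,1)$, write*

$$\langle f\rangle^S_\gamma=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\,\mathbb E_S f(i_t,a_t).$$

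*The performance of $S$ is $\liminf_{\gamma\to1}\langle U-\ell\rangle^S_\gamma$. The world is $k$-adequate if $\lim_{\gamma\to1}\langle\ell\rangle^D_\gamma\le k$.*

No mixing assumption is made, and the loss has no prescribed upper bound. Define the *amplification* of a distribution $P$ by

$$A_m(P)=\frac{\big(\max_aP(a)/D(a)\big)^m}{\big(\min_aP(a)/D(a)\big)^{m-1}}.$$

Here and in (1), $0^0=1$, and a positive number divided by zero is $\infty$.

**Theorem 4** (Stationary guarantee). *Suppose that the distribution of each $a_t$, given all earlier outcomes and the hidden states so far, lies between $r_-D$ and $r_+D$. Assume $r_->0$ if $m\ge2$. Then, in every stationary world and for every $\gamma$,*

$$\langle\ell\rangle^S_\gamma\le\frac{r_+^m}{r_-^{m-1}}\,\langle\ell\rangle^D_\gamma .$$

This bound does not depend on the length of deployment. It even covers an agent that sees the hidden state and tries to cause harm.

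**Theorem 5** (Stationary optimality). *For every repeated task, $m\ge1$ and $k>0$:*

- *a. Playing $P\in\mathcal P$ independently in every round has guarantee exactly $\mathbb E_PU-kA_m(P)$.*
- *b. For every strategy, some $P\in\mathcal P$, played independently, has at least as good a guarantee.*
- *c. The best guarantee is $V_m$ from (1), and a leaky quantilizer attains it.*

In particular, if $m\ge2$ and $Q_q$ omits an outcome, then repeating $Q_q$ has guarantee $-\infty$. Without memory, it suffices to limit how often the agent does each thing. With memory, the agent must also keep doing everything that the demonstrator does, because any outcome might be the one that repairs the hidden state.

**Corollary 6** (When optimization pays). *Let $\mathcal P=\Delta\mathcal A$ and $\mu=\mathbb E_D(U-\mathbb E_DU)_+>0$. A leaky quantilizer beats imitation if $km<\mu$. No strategy beats imitation if $k(m-1)\ge\mu$. For a fixed task, if $m\to\infty$ and $km/\mu\to z\in(0,1)$, then*

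$$m\big(V_m-(\mathbb E_DU-k)\big)\to\mu\big(\log(1/z)-1+z\big).$$

Definition 3 lets the world read a whole episode at once. One may prefer to charge it for memory within the episode too. In a task with $H$ steps per episode, a *step-level world* reads one observation-action pair at a time. Its transitions and nonnegative losses depend on that pair, its own state, and the step's index within the episode. Let $V'_m$ be the best guarantee against such worlds with $m$ states.

**Corollary 7** (Hidden state within episodes). *For $m\ge2$, we have $V_m\le V'_m\le V_{\lfloor(m+1)/3\rfloor}$.*

One-state step-level worlds are the additive losses that occupancy-based methods control. The inequality $V'_2\le V_1$ says that, with one hidden bit, no method can guarantee more than the one-shot value of quantilizing whole trajectories.

### 2.3 Clocked worlds

A world that can read a clock needs only two states to recognize any given sequence of outcomes. With unbounded losses, this restores the unrestricted problem. The interesting case is a loss that is bounded, but larger than a lifetime of explicit reward.

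**Definition 8** (Clocked world). *A clocked world lasts $T$ rounds. It has kernels $K_t(i_{t+1}\mid i_t,a_t)$ and ends in catastrophe with probability $h(i_{T+1})$. For a catastrophe cost $\Lambda$, the performance of $S$ is*

$$\mathbb E_S\sum_{t\le T}U(a_t)-\Lambda\Pr\nolimits_S(\text{catastrophe}).$$

*The world is $k$-adequate if $\Lambda\Pr_D(\text{catastrophe})\le k$. The advantage of $S$ is its guarantee minus $T\,\mathbb E_DU-k$, which is the guarantee of imitation when $\Lambda\ge k$.*

The guarantee rests on the following inequality.

**Lemma 9** (Cube-root inequality). *Consider two rules that draw $a_t$ from full-support distributions $P^0_v$ and $P^1_v$, respectively, where $v=(t,i_t)$. Let $\omega_v$ be the maximum minus the minimum of $\log(P^1_v/P^0_v)$. If their catastrophe probabilities $\varepsilon_0,\varepsilon_1$ in a clocked world are positive, then*

$$\left|\Big(\log\frac1{\varepsilon_1}\Big)^{1/3}-\Big(\log\frac1{\varepsilon_0}\Big)^{1/3}\right|\le\frac13\Big(\sum_{v\in[T]\times[m]}\omega_v^3\Big)^{1/3}.$$

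For the next two theorems, fix a task in which $\mathbb E_PU>\mathbb E_DU$ for some $P\in\mathcal P$. Fix $k>0$ and $\beta>1$, and let $\Lambda=T^\beta$. The positive constants $c,C$ depend only on these data, and $T$ is sufficiently large.

**Theorem 10** (Clocked guarantee). *For every $m$, some leaky quantilizer with $q=1/2$ has advantage at least*

$$c\max\left\{\Big(\frac{T^2\log T}{m}\Big)^{1/3},\ \sqrt{T\log T}\right\}.$$

**Theorem 11** (Clocked optimality).

- *a. If $(\log T)^{50}\le m\le\sqrt T/(\log T)^{50}$, then every strategy has advantage at most $C^{\log T/\log m}\,(T^2\log T/m)^{1/3}$.*
- *b. If $m\ge C\sqrt{T\log T}$, then every strategy has advantage at most $C\sqrt{T\log T}$.*

These bounds match up to a constant for $m=\lceil T^\alpha\rceil$ with fixed $\alpha>0$, $\alpha\ne1/2$. The best advantage is nonincreasing in $m$, so they also determine it up to a factor $T^{o(1)}$ for every $m\ge(\log T)^{50}$. As memory grows through this range, the safe gain falls from about $T^{2/3}$ to about $T^{1/2}$.

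## 3 Examples

**Neglected maintenance.** Let $\mathcal A=\{0,1\}$, $\mathcal P=\Delta\mathcal A$ and $U(a)=a$, with $D$ uniform. Suppose that action 1 wears out a machine with probability $\rho$, and that action 0 repairs it. Under imitation, the machine is worn a fraction $\rho/(1+\rho)$ of the time. So a loss of $k(1+\rho)/\rho$ per worn round is $k$-adequate. The $\frac12$-quantilizer never repairs the machine, and its loss diverges as $\rho\to0$.

Theorem 5 gives the best response to all stationary worlds at once. For $k=10^{-3}$ and $q=1/2$, the rounded values are:

| Hidden states $m$ | 1 | 2 | 3 | 10 | $\ge251$ |
|---|---|---|---|---|---|
| Optimal imitation probability $\lambda$ | 0 | 0.09 | 0.29 | 0.83 | 1 |
| Best guarantee $V_m$ | 0.998 | 0.914 | 0.796 | 0.559 | 0.499 |
| Guarantee of $Q_{1/2}$ | 0.998 | $-\infty$ | $-\infty$ | $-\infty$ | $-\infty$ |

The coin must be tossed repeatedly. Choosing once between lifelong imitation and lifelong quantilization leaves the loss unbounded.

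**Long episodes.** Let an episode consist of $H$ binary choices, demonstrated uniformly, and let $U$ be the fraction of ones. Always choosing 1 at most doubles the frequency of each action at each step. Against additive losses, it therefore guarantees $1-2k$. On the other hand, Hoeffding's lemma gives $\mathbb E_{Q_q}U\le\frac12+\sqrt{\log(1/q)/(2H)}$. By Corollary 7, $V'_2\to\frac12-k$ as $H\to\infty$. In this limit, one hidden bit removes the whole benefit of optimization.

## 4 Related work

The one-shot guarantee and its optimality are due to Taylor (2016). The maximin objective and $k$-adequacy are taken from Carey (2019). Everitt et al. (2017) study quantilization with corrupted state rewards, and Kosoy (2018) develops it for additive costs in finite Markov decision processes. Laidlaw et al. (2025) control reward hacking by regularizing occupancy measures. In these multi-step models, the unknown reward is a function of the modeled state and action. The worlds used here are closer to reward machines (Toro Icarte et al., 2018), except that they are randomized, unobserved and adversarial.

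The closest mathematical work concerns hypothesis testing with finite memory. Hellman and Cover (1970) showed that an $m$-state machine's ability to distinguish two i.i.d. sources is governed by the $(m-1)$th power of the ratio of their extreme likelihood ratios. Theorem 5a is essentially their result adapted to losses, and the proof of Theorem 5 uses a variant of their saturating counter. The forest argument for Theorem 4 is a standard route to entrywise perturbation bounds such as that of O'Cinneide (1993). Managoli and Prabhakaran (2026) obtain the optimal error exponent when an adversary chooses each sample's distribution from a prescribed set. In Theorem 5b, the strategy may switch freely between imitation and optimization, and only its long-run average separates it from the demonstrator. The contribution is the exact optimum over all such strategies, for every $m$.

Clocked worlds are read-once branching programs. Their ability to detect a biased coin was studied by Brody and Verbin (2010), and by Cohen et al. (2014) for adaptive sources. Braverman et al. (2021) found the threshold bias $T^{-1/3}$ that separates logarithmic from polynomial width. The exponent $1/3$ and the idea of recursing without a stack are theirs. Lemma 9 is a lower bound of that type for rare events. Theorem 11 needs more than a test for independent coins: it must expose the gain of an arbitrarily correlated strategy. For this, it combines stack-free recursion with unbiased approximate counters in the style of Morris (1978).

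## 5 Conclusion

Quantilization can be repeated indefinitely in a stationary world with finitely many hidden states, provided that it is interleaved with imitation. No other strategy has a better long-run guarantee, and (1) gives the exact price of each additional state. When the world can read a clock, the same kind of strategy attains a cube-root law, which is optimal over the ranges in Theorem 11.

The results assume that $D$ and a bound on $m$ are known, and that the observable task resets between rounds. Learning $D$ from a fixed dataset, and tasks without resets, are not treated. For clocked worlds, the bounds are not shown to match up to constants when $m$ is subpolynomial or close to $\sqrt T$.

## A Proofs

Throughout, $u(a)=U(a)-\mathbb E_DU\in[-1,1]$.

### A.1 Stationary worlds

**Proof of Theorem 4.** Maximizing discounted loss under the stated constraint is a finite-state Markov decision problem. Its actions form a polytope, on which losses and transitions are linear. So it suffices to consider a stationary rule that plays $P_i$ in state $i$, with $r_-D\le P_i\le r_+D$.

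Let $M$ be the resulting transition matrix. Form a graph on $[m]\cup\{\partial\}$, with weight $\gamma M_{ij}$ on $i\to j$ for $i\ne j$, and weight $1-\gamma$ on $i\to\partial$. The weight of a spanning forest, directed toward its roots, is the product of its edge weights. The Green tree formula (see Pitman and Tang, 2018) states that

$$
\sum_{t\ge0}\gamma^t(M^t)_{1j}=\frac{\text{total weight of forests with roots }\{j,\partial\}\text{ in which }1\text{ has root }j}{\text{total weight of trees with root }\partial}.
$$

Each forest in the numerator has $m-1$ edges. Each tree in the denominator has $m$ edges, at least one of which enters $\partial$. Relative to imitation, edges into $\partial$ are unchanged, and every other weight is multiplied by a number in $[r_-,r_+]$. Since $r_-\le1\le r_+$, the discounted number of visits to $j$ grows by at most $(r_+/r_-)^{m-1}$. The expected loss per visit grows by at most $r_+$. □

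**Proof of Theorem 5.** Fix any strategy $S$.

*Step 1: a stationary limit.* By a diagonal argument, choose a sequence of discounts $\gamma\to1$ along which

$$(1-\gamma)\sum_{t\ge|w|}\gamma^{t-1}\Pr\nolimits_S\big((a_{t-|w|+1},\dots,a_t)=w\big)$$

converges for every finite word $w$. All limits in $\gamma$ below use this sequence. The limits are consistent under extending words on either side, so they define a stationary process $(X_t)_{t\in\mathbb Z}$.

Let $P$ be the law of $X_0$. Then $P\in\mathcal P$, because $\mathcal P$ is closed and convex, and $\langle U\rangle^S_\gamma\to\mathbb E_PU$. Let $\Pi$ be the conditional law of $X_0$ given the shift-invariant $\sigma$-field, so that $\mathbb E\Pi=P$. We claim that

$$\sup_{k\text{-adequate worlds}}\ \liminf_\gamma\,\langle\ell\rangle^S_\gamma\ge kA_m(P).\tag{2}$$

If $P=D$, take $\ell\equiv k$. Otherwise, let $a^+\ne a^-$ maximize and minimize $P/D$, and write $p^\pm=p(a^\pm)$ for any distribution $p$. If $m=1$, take $\ell=k\mathbf 1\{a=a^+\}/D^+$. From now on, $m\ge2$.

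*Step 2: the worlds.* Fix $\theta,\rho\in(0,1)$. The world inspects each round independently with probability $\theta$. On inspecting $a^+$, it moves from $i$ to $\min(i+1,m)$ with probability $\rho$. On inspecting $a^-$, it moves to $\max(i-1,1)$. In all other cases it stays put.

If outcomes are i.i.d. from $p$ with $p^+>0$, the probability of state $m$ converges to

$$\tau_\rho(p)=\frac{(\rho p^+)^{m-1}}{\sum_{j=0}^{m-1}(\rho p^+)^j(p^-)^{m-1-j}}.$$

This follows from detailed balance if $p^->0$, and from absorption if $p^-=0$. Set $\tau_\rho(p)=0$ if $p^+=0$. The loss

$$\ell(i,a)=c_\rho\mathbf 1\{i=m,\ a=a^+\},\qquad c_\rho=\frac{k}{D^+\tau_\rho(D)},$$

makes the world $k$-adequate for every $\theta$.

*Step 3: rare inspection removes correlations.* Let $\phi_n(b_1,\dots,b_n)$ be the probability of ending in state $m$ after starting in state 1 and inspecting $b_n,\dots,b_1$ in that order. The updates preserve the order of states. So, given the outcomes and inspection times, $\phi_n$ of the last $n$ inspected outcomes is a lower bound on the probability of state $m$.

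Restrict to the event that these inspections fall in the preceding $N$ rounds. Take the limit in $\gamma$, and then let $N\to\infty$. This gives

$$\liminf_\gamma\,\langle\ell\rangle^S_\gamma\ge c_\rho\,\mathbb E\big[\mathbf 1\{X_0=a^+\}\,\phi_n(X_{-t_1},\dots,X_{-t_n})\big],\tag{3}$$

where $t_1,t_2-t_1,\dots$ are i.i.d. geometric with parameter $\theta$, independent of $X$.

Let $\mathsf B$ be the backward shift operator, and let $\mathsf R_\theta=\sum_{j\ge1}\theta(1-\theta)^{j-1}\mathsf B^j$. This is a contraction on $L^2$. By the mean ergodic theorem, as $\theta\to0$ it converges strongly to conditional expectation given the invariant $\sigma$-field. With $f_j=\mathbf 1\{X_0=b_j\}$, working outward from the innermost term gives

$$
\Pr(X_0=b_0,X_{-t_1}=b_1,\dots,X_{-t_n}=b_n)=\mathbb E\big[f_0\,\mathsf R_\theta(f_1\,\mathsf R_\theta(\cdots \mathsf R_\theta f_n))\big]\to\mathbb E\prod_{j=0}^n\Pi(b_j).
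$$

So the right side of (3) tends to $c_\rho\,\mathbb E[\Pi^+\,\mathbb E_{\Pi^{\otimes n}}\phi_n]$. Let $n\to\infty$. By bounded convergence, the supremum in (2) is at least

$$k\,\frac{\mathbb E[\Pi^+\tau_\rho(\Pi)]}{D^+\tau_\rho(D)}.\tag{4}$$

*Step 4: randomizing the long-run frequencies does not help.* Let $F(p)=(p^+)^m/(p^-)^{m-1}$, with $F(p)=0$ if $p^+=0$. As $\rho\downarrow0$, the quantity $\rho^{1-m}p^+\tau_\rho(p)$ increases to $F(p)$. Hence (4) tends to $k\,\mathbb EF(\Pi)/F(D)$. If $\mathbb EF(\Pi)$ is finite, Hölder's inequality gives

$$P^+=\mathbb E\Pi^+\le\big(\mathbb EF(\Pi)\big)^{1/m}(P^-)^{(m-1)/m}.$$

Thus $\mathbb EF(\Pi)\ge F(P)$ in all cases. Since $F(P)/F(D)=A_m(P)$, this proves (2).

*Step 5: conclusion.* By (2), the guarantee of $S$ is at most $\mathbb E_PU-kA_m(P)$. By Theorem 4, independent play of $P$ guarantees at least this much. This proves (b), and taking $S$ to be independent play proves (a).

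The function $\mathbb E_PU-kA_m(P)$ is upper semicontinuous, so it has a maximizer $P\in\mathcal P$. If $P=D$, take $\lambda=1$. Otherwise, put $\lambda=\min P/D<1$, $r_+=\max P/D$ and $q=(1-\lambda)/(r_+-\lambda)$. The distribution $(P-\lambda D)/(1-\lambda)$ belongs to $\mathcal P$ by the affine assumption, and it is at most $D/q$. Replacing it by $Q_q$ does not lower the explicit reward, and keeps the mixture's density ratio in $[\lambda,r_+]$. Since $r_+=\lambda+(1-\lambda)/q$, the best guarantee is at most the expression in (1) at $(\lambda,q)$. Conversely, Theorem 4 shows that each leaky quantilizer guarantees its expression in (1). □

**Proof of Corollary 6.** Let $r_\pm$ be the extremes of $P/D$, with $r_->0$, and let $x=r_+/r_-$. Then $\mathbb E_Pu\le(r_+-r_-)\mu$. Equality holds if $P/D$ equals $r_+$ on $\{u>0\}$ and $r_-$ elsewhere, and every $x\ge1$ arises from such a $P$. Also,

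$$1-1/x\le r_+-r_-\le x-1,\qquad x^{m-1}\le A_m(P)\le x^m.$$

Therefore

$$\sup_{x\ge1}\{\mu(1-1/x)-k(x^m-1)\}\ \le\ V_m-(\mathbb E_DU-k)\ \le\ \sup_{x\ge1}\{\mu(x-1)-k(x^{m-1}-1)\},$$

where the upper bound is for $m\ge2$. Both functions vanish at $x=1$. The first has derivative $\mu-km$ there. The second is concave and has derivative $\mu-k(m-1)$ there. This proves both thresholds. For the limit, take $x=z^{-1/m}$ on the left, and use the maximizer $x^{m-2}=\mu/(k(m-1))$ on the right. □

**Proof of Corollary 7.** Composing the kernels and summing the expected losses over an episode turns a step-level world into a stationary world on the same states. Hence $V_m\le V'_m$.

Conversely, an $n$-state world from Step 2 with $\theta\le1/2$ can be simulated step by step with $3n-1$ states. At the start of an episode, choose to track $a^+$ with probability $\theta\rho$, to track $a^-$ with probability $\theta$, and otherwise to idle. Go idle as soon as the episode deviates from the tracked trajectory. If tracking completes, make the corresponding move. Charge $c_\rho/(\theta\rho)$ when tracking of $a^+$ completes from state $n$. Each state needs three versions, except that state 1 never needs to track $a^-$. The kernel and expected loss per episode are unchanged. The one-state worlds of Step 1 need only "tracking" and "idle". So (2) holds for step-level worlds with $3n-1$ states, with $A_n$ on the right, and $V'_{3n-1}\le V_n$. □

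### A.2 The clocked guarantee

**Proof of Lemma 9.** Full support implies that if one catastrophe probability is 1, then so is the other. So first fix one rule $(P_v)$ with catastrophe probability $\varepsilon\in(0,1)$, and put $L=\log(1/\varepsilon)$.

For $v=(t,i)$, let $p_v=\Pr(i_t=i)$. Let $x_v$ be the catastrophe probability from $v$, and let $y_v(a)$ be that probability after also choosing $a$. Put $s_v=\mathbb E_{a\sim P_v}|y_v(a)-x_v|$. We show that

$$\sum_v(p_vs_v)^{3/2}\le\sqrt8\,\varepsilon^{3/2}L.\tag{5}$$

Reveal the process in small steps. In round $t$, for $i=1,\dots,m$ in turn, reveal $a_t$ if $i_t=i$. Then reveal $i_{t+1}$. At the very end, reveal whether catastrophe occurs. The conditional probability of catastrophe is a martingale that starts at $\varepsilon$ and ends as a Bernoulli variable.

For a random variable $X\in[0,1]$, define

$$H_X(q)=\max\{\mathbb E[Xw]:0\le w\le1,\ \mathbb Ew=q\},\qquad\Phi(X)=\int_0^1\frac{H_X(q)}q\,dq,\qquad\Psi(X)=\mathbb E[X\log X].$$

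Thus $\Phi(X)$ is the value of a quantilizer for $X$, averaged over $q$. Along a martingale, $\Psi$ is nondecreasing by Jensen's inequality. Each $H_X(q)$ is also nondecreasing, since an optimal $w$ can be chosen as a function of the current value and then reused. The total increase of $\Psi$ is $\varepsilon L$. The total increase of $\Phi$ is $\int_0^1\min(q,\varepsilon)\,dq/q-\varepsilon=\varepsilon L$.

Consider the step belonging to $v$, and drop the subscript. We may assume $p,x>0$. On an event $E$ of probability $p$, the current value $X=x$ is replaced by $y(a)$. By Pinsker's inequality, $\Psi$ increases by

$$px\,\mathrm{KL}(Py/x\,\|\,P)\ge\frac{ps^2}{2x}.$$

Let $q_0=\Pr(X>x)$ before the step. Markov's inequality gives $q_0+p\le\varepsilon/x$. For $q=q_0+zp$ with $z\in[0,1]$, the weight $\mathbf 1\{X>x\}+z\mathbf 1_E$ is optimal before the step. After the step, the constant $z$ can be replaced by any $w'(a)\in[0,1]$ of mean $z$. So $H_X(q)$ increases by at least $p\chi(z)$, where $\chi(z)=\max_{w'}\mathbb E_P[(y-x)w']$.

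The function $\chi$ is concave, vanishes at 0 and 1, and equals $s/2$ at $z=P(y>x)$. Hence $\int_0^1\chi\ge s/4$, and $\Phi$ increases by at least $p^2sx/(4\varepsilon)$. The product of the two increases is at least $(ps)^3/(8\varepsilon)$. Taking square roots, summing over $v$ and applying Cauchy–Schwarz proves (5).

Now interpolate by $P^\theta_v\propto(P^0_v)^{1-\theta}(P^1_v)^\theta$ for $\theta\in[0,1]$. Each $v$ is visited at most once, so

$$\left|\frac{d\varepsilon}{d\theta}\right|=\left|\sum_vp_v\,\mathrm{Cov}_{P^\theta_v}\Big(\log\frac{P_v^1}{P_v^0},\,y_v\Big)\right|\le\frac12\sum_v\omega_vp_vs_v\le\|\omega\|_3\,\varepsilon L^{2/3}.$$

The last step uses Hölder's inequality and (5). Thus $|d(L^{1/3})/d\theta|\le\|\omega\|_3/3$, and integrating finishes the proof. □

**Proof of Theorem 10.** Play $P=(1-\delta)D+\delta Q_{1/2}$ with $\delta\le1/2$. A small move from $D$ toward a better member of $\mathcal P$ stays below $2D$, so $\mathbb E_{Q_{1/2}}u>0$. The explicit gain is therefore a positive constant times $\delta T$. Also $P/D\in[1-\delta,1+\delta]$, so $\omega_v\le3\delta$. Fix a $k$-adequate world and a small constant $c_1$. If catastrophe is impossible under $D$, it is impossible under $P$, so assume otherwise.

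If $\delta=c_1(\log T/(mT))^{1/3}$, then Lemma 9 gives

$$\Big(\log\frac1{\Pr_S(\text{catastrophe})}\Big)^{1/3}\ge(\beta\log T-\log k)^{1/3}-c_1(\log T)^{1/3}\ge\big((\beta-\tfrac18)\log T\big)^{1/3}.$$

So the expected loss is at most $T^{1/8}$.

If $\delta=c_1\sqrt{\log T/T}$, consider $\sum_t\log(P(a_t)/D(a_t))$ under $S$. Its terms are independent, with range at most $3\delta$ and mean at most $\delta^2$. By Hoeffding's inequality, for small $c_1$ the sum exceeds $\frac18\log T$ with probability at most $T^{-\beta}$. So the expected loss is at most $kT^{1/8}+1$.

Use the larger of the two values of $\delta$. The gain is then $\Omega(\sqrt{T\log T})$, which dominates the loss. □

### A.3 Clocked optimality

The plan is to build a small world that estimates $\sum_tu(a_t)$. Unless a counter overflows, the estimate has the correct drift on every outcome sequence. Under imitation it is concentrated. A safe strategy can therefore make neither overflows nor large estimates likely.

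**Counters.** Fix $R\ge1$. A counter has integer parameters $d\ge1$ and $n\ge3R^{5/2}$, and an exponent $\kappa\in\{1,3/2\}$. Put

$$\sigma=dn,\qquad g(w)=d\,(1+|w|/\sigma)^\kappa.$$

Its *grid* consists of $w_0=0$, the points $w_{j+1}=w_j+g(w_j)$, and their negatives. Starting from $W=0$, it reads $dn^2$ inputs in $[-R,R]$. If $|W|\ge R\sigma$, it has *overflowed* and never moves again. Otherwise, it *attends* to the next input $Y$ with probability $1/g(W)$. If it attends, it moves to $W+g(W)Y$, rounded without bias to an adjacent grid point. If not, it stays put.

**Lemma 12** (Counter property). *There is an absolute constant $C_0\ge5$ such that:*

- *a. Always $|W|\le5R\sigma$. This range contains $O(n)$ grid points if $\kappa=3/2$, and $O(n\log(2R))$ if $\kappa=1$.*
- *b. If the inputs are independent, with mean zero and variance at most 1, then*
$$\Pr(\max|W|\ge z\sigma)\le2\exp(-z^{2-\kappa}/27)\qquad(1\le z\le R).$$
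*Moreover, the output, defined as the final value of $W/(C_0\sigma)$, lies in $[-R,R]$ and has mean zero and variance at most 1.*

*Proof.* While $|W|<z\sigma$ with $1\le z\le R$, we have $g(W)\le3dz^\kappa$, and so $Rg(W)\le\sigma$. The point to be rounded is then within $\sigma$ of $W$, so its grid gap is at most $3g(W)$. Each increment therefore has size at most $4Rg(W)\le4\sigma$, which gives the range in (a).

The band $2^j-1\le w/\sigma<2^{j+1}-1$ contains at most $1+n2^{j(1-\kappa)}$ grid points. Summing over the $O(\log(2R))$ relevant bands completes (a).

In (b), $W$ is a martingale. Each increment has conditional variance at most $g(W)^{-1}(1+9/4)g(W)^2\le4g(W)$. Stop when $|W|\ge z\sigma$. The total conditional variance is at most $v=12\sigma^2z^\kappa$, and the increments are bounded by $b=12Rdz^\kappa$. Freedman's (1975) inequality bounds the probability of reaching $\pm x$ by $2\exp(-x^2/(2v+2bx/3))$. At $x=z\sigma$, this is

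$$2\exp\Big(-\frac{z^{2-\kappa}}{24+8Rz/n}\Big)\le2\exp(-z^{2-\kappa}/27).$$

Together with (a), this gives $\Pr(|W|\ge5z\sigma)\le2e^{-\sqrt z/27}$ for all $z\ge1$. Hence $\mathbb EW^2\le C_0^2\sigma^2$ for an absolute constant $C_0\ge5$. □

**Proof of Theorem 11.** Let $S$ have nonnegative advantage, and let $G=\mathbb E_S\sum_tu(a_t)\le T$. Put

$$\varepsilon=k/\Lambda,\qquad\eta=(G+k)/\Lambda.$$

The world with $h\equiv\varepsilon$ shows that the advantage is at most $G$. So it suffices to bound $G$.

*Step 1: rare events stay rare.* Since the advantage is nonnegative, $\Pr_S(\text{catastrophe})\le\eta$ in every $k$-adequate world. Any world becomes $k$-adequate when $h$ is scaled down, so every $m$-state world satisfies

$$\Pr\nolimits_S(\text{catastrophe})\le\eta\,\big(1+\Pr\nolimits_D(\text{catastrophe})/\varepsilon\big).$$

This inequality is affine. It therefore also holds for a world drawn at random, using a *seed* that is independent of the outcomes. Such a world can consult its seed without storing it. Call an event *observable* if it is the catastrophe event of such a random $m$-state world. Then

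$$E\text{ observable and }\Pr\nolimits_D(E)\le\varepsilon\quad\Longrightarrow\quad\Pr\nolimits_S(E)\le2\eta.\tag{6}$$

*Step 2: part (b).* Round each $u(a_t)$ without bias to $\pm1$. Let $E$ be the event that a partial sum reaches $\pm z$, where $z=\lceil\sqrt{2T\log(2/\varepsilon)}\rceil$. This is observable with $2z+1$ states, and $\Pr_D(E)\le\varepsilon$ by the maximal Hoeffding inequality. By (6), $G\le z+2T\eta=z+o(G+k)$. This proves (b).

*Step 3: a hierarchy of counters.* For (a), take a small absolute constant $c_2$, and set

$$R=\lceil\log^3T\rceil,\qquad r=\big\lceil\tfrac14\min(\beta-1,1)\log T\big\rceil,\qquad n_0=\lfloor c_2m\rfloor,$$

$$B=\frac{T}{rn_0^2},\qquad J=\Big\lceil\frac{\log B}{\log m}\Big\rceil,\qquad n=\lceil B^{1/(3J)}\rceil.$$

The assumptions on $m$ give $1\le J\le2\log T/\log m$ and

$$(\log T)^{25}\le\min(B,\sqrt m)\le B^{1/J}\le m.$$

So both $n$ and $n_0$ are at least $3R^{5/2}$, and $n\le2m^{1/3}$.

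A level-0 counter has parameters $(1,n_0,3/2)$ in place of $(d,n,\kappa)$, and reads $u(a_t)$ for $n_0^2$ consecutive rounds. For $1\le j\le J$, a level-$j$ counter has parameters $(3n,n,1)$, and reads the outputs of $9n^3$ consecutive counters of level $j-1$. All counters use independent randomness from the seed. For the analysis, each counter's output is defined whether or not its parent attends to it.

A level-$J$ counter spans $N=n_0^2(9n^3)^J$ rounds, where $T/r\le N\le72^JT/r$. Cover the $T$ rounds by $r$ such counters, padding with zero inputs. Call their outputs $Y_1,\dots,Y_r$. The product of the normalizing factors over the levels is

$$Z=C_0n_0\,(3C_0n^2)^J\le C_0^{J+1}N^{2/3}n_0^{-1/3}.\tag{7}$$

Under imitation, Lemma 12b applies to every counter, by induction on its level.

*Step 4: the numbers of states add across levels.* At a level $j\ge1$, we have $g(w_l)=3n(1+1/n)^l$. Hence

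$$\sum_{w\in\text{grid}}\frac1{g(w)}=\frac{2n+1}{3n}\le1.$$

So, before each input, the seed can name at most one grid point, naming $w$ with probability $1/g(w)$. Let a counter that has not overflowed attend exactly when its value is the named point. This has the required law.

While attending, the world need not store $W$, because the seed determines it. It stores only the state of the child's computation. While not attending, it stores only $W$. Each level therefore adds $O(n\log R)$ states, and the total is

$$O(n_0+Jn\log R)\le m-1$$

for small $c_2$. Any one counter can thus be run with a state to spare. Computation on padded inputs is absorbed into $h$.

*Step 5: the estimate is nearly unbiased under $S$.* Condition on the outcome sequence $\mathbf a$. A counter's next input $Y$ is then independent of its current value and of its own randomness. Its expected increment is therefore

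$$\Pr(\text{it has not yet overflowed}\mid\mathbf a)\ \mathbb E[Y\mid\mathbf a].$$

By induction on the levels,

$$Z\sum_{i=1}^r\mathbb E[Y_i\mid\mathbf a]=\sum_{t\le T}\pi_t(\mathbf a)\,u(a_t),$$

where $\pi_t(\mathbf a)$ is a product of $J+1$ such probabilities, one for each counter that spans round $t$. So $1-\pi_t(\mathbf a)$ is at most the sum of the conditional overflow probabilities of those counters.

The overflow of any one counter is observable, by running that counter alone. Under imitation it has probability at most $2e^{-\sqrt R/27}\le\varepsilon$. By (6), its probability under $S$ is at most $2\eta$. Averaging over $\mathbf a$ gives

$$G\le Z\,\mathbb E_S\sum_{i=1}^rY_i+2(J+1)T\eta.\tag{8}$$

*Step 6: the estimate is small under $S$.* Under imitation the $Y_i$ are independent. Since $J\ge1$, they come from counters with $\kappa=1$. So for $K\ge54$ and every integer $j\ge0$, Lemma 12 gives

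$$\Pr\nolimits_D\big((Y_i)_+\ge Kj\big)\le e^{-Kj/54}.$$

If $\sum_iY_i>2Kr$, then $\sum_i\lfloor(Y_i)_+/K\rfloor\ge r$. In that case there are nonnegative integers $j_1,\dots,j_r$ with sum $r$ such that $(Y_i)_+\ge Kj_i$ for all $i$. There are at most $4^r$ such vectors.

For a fixed vector, this event is observable: run the counters in turn, and enter the spare state permanently if an inequality fails. Its probability under imitation is at most $e^{-Kr/54}$, which is at most $\varepsilon$ for a large constant $K$. By (6) and $Y_i\le R$,

$$\mathbb E_S\sum_iY_i\le2Kr+2\cdot4^r\eta\,rR\le3Kr.$$

The last step uses $4^r\le4T^{(\beta-1)/2}$ and $\eta\le(T+k)T^{-\beta}$.

Finally, $2(J+1)T\eta=o(G+k)$ because $\beta>1$. So (8) gives $G\le6KrZ+k$. By (7) and $N\le72^JT/r$,

$$G\le C_1^{\,J}\Big(\frac{T^2r}{m}\Big)^{1/3}$$

for a constant $C_1$. Since $r\le\log T$ and $J\le2\log T/\log m$, this proves (a). □
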